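# Identifying Geometric Clusters with Little Additional Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric figures often cannot be clustered, or even learned, from positive data alone. Case, Jain, Martin, Sharma and Stephan found additional information which removes this obstacle for several classes of polyhedra. Here the amount of information needed is determined for all semialgebraic families, and it is bounded sharply for all families of closed sets definable in an o-minimal expansion of the real field.

In such a family of closed sets, the members without a telltale form a subfamily of smaller dimension. Hence a family with $m$ real parameters is a union of $m+1$ learnable ones, and tasks with up to $n$ clusters can be solved with a hint taking $mn+1$ values. Both bounds are optimal. For an arbitrary semialgebraic family, finitely many values suffice for learning iff the family contains no chain which grows like the open intervals $(0,t)$. The least number of values, finite or not, can be computed from a defining formula.

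For polyhedra of any dimension, with or without holes, it is enough to know the number of hyperplanes spanned by the facets. For semialgebraic families of closed connected sets it is decidable whether the number of clusters is sufficient information. In contrast, clusterability without additional information is undecidable, already for two-parameter families of convex sets in the plane.

**Keywords.** Inductive inference, clustering, additional information, telltale, semialgebraic set, o-minimal structure.

## 1 Introduction

This paper asks how much a machine has to be told, besides the data, in order to identify geometric clusters in the limit. Four topics are treated:

1. a bound on the additional information in terms of the number of parameters;
2. a characterization of the families for which a finite amount suffices;
3. explicit additional information for figures with holes and in higher dimensions;
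4. the decidability of clusterability with and without additional information.

Gold [14] introduced identification in the limit, and Angluin [2] characterized it by finite telltale sets. Additional information goes back to Freivalds and Wiehagen [13]. Jain and Kinber [15] studied the complexity of learning particular planar figures. Clustering was brought into this framework by Case, Jain, Martin, Sharma and Stephan [6]. In their model a machine sees the points of finitely many disjoint sets from a known class and has to converge to a decomposition of their union. They showed that convex polytopes can be clustered if the number of clusters is given. Polygons need the number of vertices as well, and for polygons with holes these two numbers fail. The exact area works, but it takes infinitely many values even on single triangles.

Charikar, Pabbaraju and Tewari [8] characterized the countable classes which are identifiable with a list of $r$ guesses: they are the unions of $r$ identifiable classes. They also observed that for some classes no finite $r$ exists. Charikar, Kleinberg and Pabbaraju [7] obtain identification by attaching a bit to every datum. In the present paper a single hint is given for the whole text.

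The families considered are those given by one first-order formula over the real field or, more generally, over an o-minimal expansion of it. Examples are ellipsoids, polyhedra with a bounded number of faces and, by Wilkie's theorem [23], the superlevel sets of Gaussian mixtures or sigmoid networks of a fixed size. Such families have finite Vapnik–Chervonenkis dimension [20], which settles their statistical learnability from labelled examples. The results below give a counterpart for exact identification from positive data.

1. Theorem 4.4 shows that in a definable family of closed sets, Angluin's condition fails only on a subfamily of smaller dimension. So with $m$ parameters, a hint with $m+1$ values, or a list of $m+1$ guesses, suffices for learning. The bound does not depend on the degrees, the topology of the figures or the dimension of the space. For clustering, a single natural number below $4(m+1)n$ suffices, where $n$ is the unknown number of clusters. If the clusters are connected, one can use a weighted count of the clusters.

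2. The open intervals $(0,t)$ cannot be learned with any finite hint. Theorem 5.3 shows that chains of this kind are the only obstacle in semialgebraic families. It yields an algorithm which computes the optimal number of values of the hint.

3. Section 6 shows that the degree of the boundary suffices for all solid semialgebraic figures at once. For polygons with holes this is the number of distinct lines carrying a side. For polyhedra, this result and the bound $mn+1$ hold with rational data, as in [6].

4. For semialgebraic families of closed connected sets, the number of clusters suffices iff the family is learnable, and this is decidable. Theorem 7.1 shows that no algorithm decides whether one can do without it.

Besides the basic theory of o-minimal and semialgebraic sets [4, 10], the proofs use two published theorems, one on tame pairs and one on Hausdorff limits. They are stated as Properties 3.3 and 4.2.

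## 2 The Basic Model

**Basic Notation 2.1.** Fix an expansion of the ordered field $\mathbb R$ in a recursive language which is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. The word *definable* permits real parameters and *0-definable* does not. The 0-definable reals form a countable elementary substructure $\mathbb F$ and are named by their defining formulas.

In the *semialgebraic case* the structure is the real field itself. Then $\mathbb F$ is the field of real algebraic numbers, the theory is decidable and all algorithms below are ordinary ones. For other structures, "recursive", "computable" and "decidable" are meant relative to the theory of the structure.

A *definable family* is a set $S=\{X_a:a\in P\}$ of subsets of $\mathbb R^k$ such that $P\subseteq\mathbb R^l$ and $\{(a,x):a\in P,\ x\in X_a\}$ are definable. By definable choice one can shrink $P$ so that $a\mapsto X_a$ is one-one. Then $\dim S=\dim P$, with $\dim\emptyset=-1$. This number is independent of the parametrization, is at most $l$ and does not grow under definable maps.

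A *tame class* is a 0-definable family $S$ of nonempty sets. Its *clusters* $A_0,A_1,\ldots$ are the members with parameters in $\mathbb F$, and the *data* are the points of $\mathbb F^k$. Inclusion and disjointness of finite unions of clusters are decidable and mean the same over $\mathbb F$ as over $\mathbb R$. Let $U_n(S)$ be the family of unions of at least one and at most $n$ pairwise disjoint members of $S$. For nonempty $S$ one has $\dim U_n(S)\le n\dim S$.

**Definition 2.2** (following [6]). A *task* is a finite nonempty set $I$ of indices of pairwise disjoint clusters, and $A_I=\bigcup_{i\in I}A_i$. A *text* for $A_I$ is an infinite sequence listing exactly the data in $A_I$.

Let $\alpha$ be a function on a set $\mathcal I$ of tasks, with values in $\mathbb N$ or in some $\mathbb F^r$. The additional information $\alpha$ *suffices* if some machine, given $\alpha(I)$ and any text for $A_I$ with $I\in\mathcal I$, converges to a task $J$ with $A_J=A_I$. A class is *clusterable* if a constant function suffices for the set of all tasks.

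Let $\operatorname{adv}_n(S)$ be the least number of values of a function which suffices for the tasks with $|I|\le n$, and let it be $\infty$ if no finite number is enough. Thus $\operatorname{adv}_1(S)=1$ means that $S$ is learnable in the limit.

The next statement is Angluin's criterion [2], applied to each value of $\alpha$. It holds for any numbered class with decidable membership. Call a finite set $D\subseteq A_I$ of data an *$\alpha$-telltale for $I$* if no $J\in\mathcal I$ satisfies $\alpha(J)=\alpha(I)$ and $D\subseteq A_J\subsetneq A_I$.

**Property 2.3.** *If $\alpha$ suffices, even for a machine with an arbitrary oracle, then every $I\in\mathcal I$ has an $\alpha$-telltale. If $\mathcal I$ and $\alpha$ are recursive and an $\alpha$-telltale $D_I$ can be computed from $I$, then $\alpha$ suffices.*

**Proof.** A successful machine with the hint $\alpha(I)$ has a stabilizing sequence for $A_I$, that is, a finite input after which it keeps a correct output on all further data from $A_I$. The range of this sequence is an $\alpha$-telltale. The second claim is witnessed as follows.

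*Algorithm M.* Given the hint $v$ and the data $\sigma$, output the first $J$ among the first $|\sigma|$ tasks of $\mathcal I$ with $\alpha(J)=v$ and $D_J\subseteq\operatorname{range}(\sigma)\subseteq A_J$. Output $\emptyset$ if there is none.

*Verification.* On a text for $A_I$, the machine converges to the first $J$ with $\alpha(J)=\alpha(I)$ and $D_J\subseteq A_I\subseteq A_J$. Such a $J$ exists since $I$ qualifies, and $A_I=A_J$ by the choice of $D_J$. ∎

**Remark 2.4.** For curved figures one has to admit algebraic data. The circle $x^2+y^2=3s^2$ with rational $s>0$ has no rational point. So over $\mathbb Q$ each of the corresponding closed discs is the union of the smaller ones, just as if the discs were open. Section 6 shows that this difficulty does not arise for rational polyhedra.

## 3 Telltales and Definability

This section identifies $\operatorname{adv}_n(S)$ with a topological height and shows that each step in the definition of this height is effective.

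**Definition 3.1.** Let $S$ be any family of sets. For $A\in S$ and finite $D\subseteq A$ let
$$[D,A]=\{B\in S: D\subseteq B\subseteq A\}.$$
If $B\in[D,A]$ then $[D,B]\subseteq[D,A]$. So these sets form a base of open neighbourhoods of $A$ in a topology, the *telltale topology*. On a subfamily it agrees with the subspace topology. The set $D$ is a *telltale* for $A$ in $S$ if $[D,A]=\{A\}$.

The *derivative* $S'$ consists of the members without a telltale. Let $S^{(0)}=S$ and $S^{(j+1)}=(S^{(j)})'$. The members of $S^{(j)}-S^{(j+1)}$ have *rank* $j$. The *height* of $S$ is the least $j$ with $S^{(j)}=\emptyset$, or $\infty$ if there is none.

This topology was used by Kleinberg and Wei [16]; related topological views of learning are in [3, 9, 17]. The following fact is essentially the stratification theorem of [8].

**Property 3.2.** *A family has height at most $r$ iff it is a union of $r$ subfamilies with empty derivative. In particular, a finite union of families of finite height has finite height.*

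**Proof.** The members of any one rank form a family with empty derivative. Conversely, colour each member by one of the $r$ subfamilies containing it. It is enough to show that every neighbourhood of an $A\in S^{(j)}$ contains $j+1$ colours. This is clear for $j=0$. For $j>0$, shrink the neighbourhood to a set $[D,A]$ in which $A$ is the only member of its colour. It contains some $B\in S^{(j-1)}$ with $B\ne A$. The set $[D,B]$ omits $A$ and by induction contains $j$ colours. ∎

A *tame pair* consists of a model $M$ of the theory of the fixed structure, a proper elementary substructure $N$ and a map $\operatorname{st}:M\to N$ with the following property. If $|x|$ is bounded by an element of $N$, then $|x-\operatorname{st}(x)|$ is below every positive element of $N$; otherwise $\operatorname{st}(x)=0$. Every proper elementary extension of $\mathbb R$ forms a tame pair with $N=\mathbb R$.

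**Property 3.3** (van den Dries and Lewenberg [12, Theorem 5.9 and Corollary 5.10]). *The theory of tame pairs is complete. It has quantifier elimination once symbols for the 0-definable functions of the original structure are added.*

The next proof uses the method of [11, 22], in which a limit is represented by a nonstandard member of the family. Connections between finite transversals and definable types are studied in [1].

**Proposition 3.4.** *The derivative of a definable family is definable. A formula for it can be computed from one for the family, uniformly in any further parameters.*

**Proof.** Let $M$ be a $(2^{\aleph_0})^+$-saturated elementary extension of $\mathbb R$ and let $a\in P$ be real. The set $X_a$ has no telltale iff the conditions
$$b\in P,\qquad X_b\subsetneq X_a,\qquad x\in X_b\ \text{ for each real }x\in X_a$$
on $b$ are finitely satisfiable. By saturation this holds iff the pair $(M,N)$ with $N=\mathbb R$ satisfies
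$$\theta(a):\quad(\exists b\in P)\,\big[X_b\subsetneq X_a\wedge(\forall x\in N^k)\,[x\in X_a\Rightarrow x\in X_b]\big].$$
By Property 3.3, $\theta$ is equivalent to a quantifier-free formula. At arguments from $N$ all terms have values in $N$, where $\operatorname{st}$ is the identity. So on $N$, $\theta$ is equivalent to a formula $\psi$ of the original language. By completeness this equivalence is provable from the axioms of tame pairs, and $\psi$ is found by searching through proofs. Further parameters are treated as additional free variables ranging over $N$. ∎

**Proposition 3.5.** *Let $S$ be a tame class and $n\geq 1$.*

(a) *$\operatorname{adv}_n(S)$ is the height of $U_n(S)$, and no oracle lowers it. If it is finite, then the rank of $A_I$ in $U_n(S)$ suffices, by a machine computable from $n$ and a formula for $S$.*

(b) *It is decidable whether a given 0-definable map $\alpha:U_n(S)\to\mathbb R^r$ suffices for the tasks with $|I|\le n$. In particular, learnability of tame classes is decidable.*

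**Proof.** For a 0-definable family $X$, let $X_{\mathbb F}$ consist of its members with parameters in $\mathbb F$, restricted to $\mathbb F^k$. For each $d$, having a telltale of at most $d$ points is a first-order property. Since $\mathbb F$ is an elementary substructure, $(X_{\mathbb F})'=(X')_{\mathbb F}$. Also $X_{\mathbb F}$ is empty only if $X$ is. By Proposition 3.4 these observations apply to all derivatives, so $X$ and $X_{\mathbb F}$ have the same height. Moreover, it is decidable whether a given finite set of data is a telltale. So telltales can be found by search whenever they exist.

(a) If $r$ values suffice, then by Property 2.3 the class $U_n(S)_{\mathbb F}$ is a union of $r$ classes with empty derivative. So the height is at most $r$. If the height is finite, one can compute the rank $j$ of $A_I$ and a telltale for $A_I$ in $U_n(S)^{(j)}$, and Property 2.3 applies.

(b) In the same way, $\alpha$ suffices iff its fibres over all points of $\mathbb F^r$ have empty derivative. The set of points whose fibre has a nonempty derivative is 0-definable by a computable formula. It misses $\mathbb F^r$ iff it is empty, and this is decidable. ∎

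## 4 Closed Clusters

The idea of this section is that a minimal member among those containing a finite set $D$ has $D$ as a telltale. Minimal members exist wherever the family is compact, and a definable family is compact near most of its members.

**Basic Notation 4.1.** For a closed set $C\subseteq\mathbb R^k$, let $C^+$ be its image in the unit sphere under inverse stereographic projection, together with the pole. Let $\delta(B,C)$ be the Hausdorff distance of $B^+$ and $C^+$. This definable metric makes the closed subsets of $\mathbb R^k$ a compact space with the following properties.

- Inclusion is a closed relation, and for fixed $x$ the condition $x\notin C$ is open.
- If $D\subseteq B\subseteq C$ then $\delta(B,C)\le\delta(D,C)$. Every dense subset of $C$ has finite subsets $D$ for which $\delta(D,C)$ is arbitrarily small.
- The function $\mu(C)=-\int\operatorname{dist}(y,C^+)\,dy$, integrated over the sphere, is continuous. If $B\subsetneq C$ then $\mu(B)<\mu(C)$.

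On tuples of closed sets, $\delta$ is the maximum of the coordinate distances. The closure of a family $S$ with respect to $\delta$ is written $\overline S$.

**Property 4.2** (van den Dries [11], Lion and Speissegger [21]; see Bröcker [5] for the semialgebraic case). *If $S$ is a nonempty definable family of closed sets, or of tuples of closed sets, then $\overline S$ is a definable family and $\dim(\overline S-S)<\dim S$.*

The sources state this for Hausdorff limits of uniformly bounded compact sets. The form above follows by replacing $(C_1,\ldots,C_r)$ with $C_1^+\times\cdots\times C_r^+$.

**Proposition 4.3.** *Let $S$ be as in Property 4.2.*

(a) *If $Y\subseteq S$ is definable and $\dim Y=\dim S$, then there are $A\in Y$ and $\rho>0$ such that $\{B\in S:\delta(A,B)\le\rho\}$ is compact and contained in $Y$.*

(b) *If $f$ is a definable map from $S$ to closed sets, then $S$ has a finite definable partition such that $f$ is $\delta$-continuous on each part.*

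**Proof.** (a) The family $N=\overline S-Y$ has dimension at most $\dim S$. Hence $Y\cap\overline N$, which is contained in $\overline N-N$, has dimension below $\dim Y$. Choose $A\in Y-\overline N$ and a closed ball around $A$ which misses $N$. Its intersection with $\overline S$ is compact and lies in $Y$.

(b) Let $\Gamma$ be the graph of $f$, so $\dim\Gamma=\dim S$. Let $S_1$ consist of the members of $S$ which are first coordinates of elements of $\overline\Gamma-\Gamma$. Then $\dim S_1<\dim S$. As the target space is compact, $f$ is continuous at every member outside $S_1$. Induction on the dimension takes care of $S_1$. ∎

**Theorem 4.4.** *If $S$ is a nonempty definable family of closed sets, then $\dim S'<\dim S$. Hence the height of $S$ is at most $\dim S+1$.*

**Proof.** The family $S'$ is definable by Proposition 3.4. Assume that $\dim S'=\dim S$. By Proposition 4.3(a) there are $A$ and $\rho$ such that
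$$K=\{B\in S:\delta(A,B)\le\rho\}$$
is compact and contained in $S'$. Choose a finite $D\subseteq A$ with $\delta(D,A)\le\rho$. Then $[D,A]$ is a nonempty $\delta$-closed subset of $K$. So $\mu$ attains its minimum on $[D,A]$ at some $C$.

Any $B\in S$ with $D\subseteq B\subsetneq C$ would lie in $[D,A]$ and satisfy $\mu(B)<\mu(C)$. Thus $D$ is a telltale for $C$, contrary to $C\in S'$. The bound on the height follows by applying the inequality to the successive derivatives. ∎

**Theorem 4.5.** *Let $S$ be a tame class of closed sets with $\dim S=m\geq 0$.*

(a) *$S$ is a union of $m+1$ learnable tame classes. In particular, it is identifiable with a list of $m+1$ guesses.*

(b) *$\operatorname{adv}_n(S)\le mn+1$ for all $n$.*

(c) *There is a recursive function $\alpha$ into $\mathbb N$ with $\alpha(I)<4(m+1)|I|$ which suffices for the set of all tasks.*

**Proof.** For (a), split $S$ by rank and run the learners for the $m+1$ parts in parallel. Part (b) follows from Proposition 3.5 and Theorem 4.4, since $U_n(S)$ consists of closed sets and has dimension at most $mn$.

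For (c), let $n$ be the least power of two with $|I|\le n$, and let $r\le mn$ be the rank of $A_I$ in $U_n(S)$. Put $\alpha(I)=(m+1)n+r$. Then
$$(m+1)n\le\alpha(I)<2(m+1)n<4(m+1)|I|.$$
So $n$ and $r$ can be recovered from $\alpha(I)$, and one runs the machine from Proposition 3.5(a). ∎

**Example 4.6.** *For all $m,n\ge1$ there is a semialgebraic class $S$ of polygons with $\dim S=m$ and $\operatorname{adv}_n(S)=mn+1$.*

**Proof.** For $t\in[0,\frac12]^m$, take the rectangle $[0,m+1]\times[0,2]$ and remove the notches $(i,i+t_i)\times(1,2]$ for $i=1,\ldots,m$. Let $S$ consist of these polygons, placed at any of $n$ fixed and distant positions.

Consider unions with one polygon at each position. If one of the $mn$ widths is $0$, it can be made positive without losing any point of a given finite subset. By induction, a union in which at least $j$ widths are $0$ lies in $U_n(S)^{(j)}$. So the height of $U_n(S)$ is at least $mn+1$. ∎

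For connected clusters, the hint can be obtained by adding up numbers attached to the single clusters.

**Proposition 4.7.** *Let $S$ be a nonempty tame class of closed connected sets and let $h\le\dim S+1$ be its height. Give $A\in S$ the weight $w(A)=2h-1-\operatorname{rank}(A)$. Then $\sum_{i\in I}w(A_i)$ suffices for all tasks. The number $|I|$ suffices iff $S$ is learnable, and this is decidable.*

**Proof.** For $i\in I$, compute a nonempty telltale $D_i$ for $A_i$ in $S^{(\operatorname{rank}(A_i))}$. Let $J$ be a task with $\bigcup_{i\in I}D_i\subseteq A_J\subseteq A_I$. The $A_i$ with $i\in I$ are the connected components of $A_I$. So $J$ is partitioned into the sets $J_i=\{j\in J:A_j\subseteq A_i\}$, and the clusters of $J_i$ cover $D_i$.

All weights lie between $h$ and $2h-1$. If $|J_i|\ge2$, the total weight of $J_i$ therefore exceeds $w(A_i)$. If $J_i=\{j\}$ and $A_j\neq A_i$, then $A_j$ has smaller rank than $A_i$ by the choice of $D_i$, so again the weight is larger. Thus equal total weights imply $A_J=A_I$, and Property 2.3 applies.

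If $S$ is learnable, then $h=1$ and all weights are $1$. Conversely, if $|I|$ suffices, then $\operatorname{adv}_1(S)=1$. Decidability follows from Proposition 3.5(b). ∎

## 5 Continuous Chains

This section deals with the semialgebraic case and drops the assumption that the sets are closed.

**Definition 5.1.** A *continuous chain* is a family $(C_t)_{0<t<1}$ with $C_s\subsetneq C_t$ for $s<t$ and $C_t=\bigcup_{s<t}C_s$ for all $t$. The chain need not be definable, and its members may have arbitrary real parameters.

The main step is to describe each set by a tuple of closed sets in such a way that convergence in the telltale topology implies convergence with respect to $\delta$.

**Proposition 5.2.** *Let $S$ be a semialgebraic family of subsets of $\mathbb R^k$. There is a one-one definable map $\Phi(A)=(W_i,H_i,F_i)_{0\le i\le k}$ from $S$ to tuples of closed sets with*
$$H_i=\operatorname{cl}(A\cap W_i),\qquad F_i=\operatorname{cl}(W_i-H_i),\qquad A=\bigcup_{i=0}^k\big(W_i-(F_i\cup W_{i+1})\big),\tag{1}$$
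*where $W_{k+1}=\emptyset$. Furthermore, $S$ has a finite definable partition such that on each part, with its telltale topology, all $W_i$ are locally constant and $\Phi$ is continuous into the metric $\delta$.*

**Proof.** *Construction.* Let $W_0=\mathbb R^k$. Suppose that the closed set $W_i$ depends definably on $A$ and has dimension at most $k-i$. Define $H_i$ and $F_i$ as in (1), and let
$$G_i=W_i-F_i,\qquad E_i=(A\cap W_i)\mathbin{\triangle}G_i.$$
So $G_i$ is the interior of $H_i$ relative to $W_i$. The set $E_i$ lies in the union of $H_i-(A\cap W_i)$ and $F_i-(W_i-H_i)$. Both have the form $\operatorname{cl}(X)-X$ with $X\subseteq W_i$. Hence $\dim E_i<k-i$.

Let $V_i$ be the vector space of polynomials of degree at most $d_i$ which vanish on $E_i$. Let $W_{i+1}$ be the set of their common zeros in $W_i$. The number $d_i$ depends only on $S$ and is chosen as follows.

For $i<k$, every projection of $E_i$ to $k-i$ coordinates has empty interior. By quantifier elimination, it is defined by sign conditions on a fixed list of polynomials in these coordinates and the parameters of $A$. It lies in the zero set of the product of those polynomials which are not identically zero at the given parameters. Let $d_i$ bound the degrees of all such products. Then all these projections of $W_{i+1}$ have empty interior too, so $\dim W_{i+1}<k-i$. For $i=k$ the set $E_k$ is empty, and $d_k=0$ gives $W_{k+1}=\emptyset$.

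Since $E_i\subseteq W_{i+1}$, the sets $A$ and $G_i$ agree on $W_i-W_{i+1}$. This proves (1) and shows that $\Phi$ is one-one.

*Partition.* Split $S$ into finitely many definable parts such that on each part, for all $i$, the number $\dim V_i$ is constant and $F_i$ is a $\delta$-continuous function of the pair $(W_i,H_i)$. The latter is possible by Proposition 4.3(b).

*Verification.* Fix a part and a member $A$ of it. Below, "near" refers to the telltale topology of this part. Assume inductively that $W_i$ is locally constant.

If $B\in[D,A]$ and $W_i(B)=W_i(A)$, then $D\cap W_i\subseteq H_i(B)\subseteq H_i(A)$. As $A\cap W_i$ is dense in $H_i(A)$, the map $H_i$ is continuous at $A$. By the choice of the partition, so is $F_i$.

Next, each fixed $x\in E_i(A)$ lies in $E_i(B)$ for all $B$ near $A$. There are two cases.

- If $x\in A-G_i(A)$, then $x\in B$ and $G_i(B)\subseteq G_i(A)$ for $B$ near $A$.
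- If $x\in G_i(A)-A$, then for $B$ near $A$ one has $x\notin B$, since $B\subseteq A$. Also $x\notin F_i(B)$, by the continuity of $F_i$.

By linear algebra, $V_i(A)$ is already determined by vanishing at finitely many points of $E_i(A)$. So $V_i(B)\subseteq V_i(A)$ for $B$ near $A$. The two spaces have the same dimension and are therefore equal. Thus $W_{i+1}$ is locally constant, which completes the induction. ∎

**Theorem 5.3.** *For a semialgebraic family $S$ the following statements are equivalent:*

(a) *$S$ has infinite height;*

(b) *$S$ has a nonempty semialgebraic subfamily $O$ with $O'=O$;*

(c) *$S$ contains a continuous chain.*

**Proof.** A continuous chain equals its own derivative, because every finite subset of $C_t$ lies in some $C_s$ with $s<t$. A subfamily which equals its own derivative lies in every $S^{(j)}$. So each of (b) and (c) implies (a).

Assume (a). By Property 3.2, one of the parts from Proposition 5.2 has infinite height. The dimensions of its derivatives are eventually constant, so one of these derivatives is a nonempty $Z$ with $\dim Z'=\dim Z$. Give $Z$ the metric $d(B,C)=\delta(\Phi(B),\Phi(C))$. By Proposition 4.3(a) there are $A\in Z$ and $\rho>0$ such that
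$$K=\{B\in Z:d(A,B)\le\rho\}$$
is $d$-compact and contained in $Z'$. Since $\Phi$ is continuous, $O=\{B\in Z:d(A,B)<\rho\}$ is open in the telltale topology of $Z$. None of its members is isolated in $Z$, so $O'=O$. This proves (b).

*The ordered space.* Let $K_0$ consist of those $B\in K$ with $W_i(B)=W_i(A)$ for all $i$. It is $d$-compact. By (1), members $B,C$ of $K_0$ satisfy $B\subseteq C$ iff $H_i(B)\subseteq H_i(C)$ for all $i$. So inclusion is a $d$-closed relation on $K_0$, and $\nu(B)=\sum_i\mu(H_i(B))$ is $d$-continuous and strictly increasing. Moreover:

$(*)$ Every $B\in K_0\cap O$ is a $d$-limit of proper subsets of $B$ which belong to $K_0$.

Indeed, $B\in Z'$, the $W_i$ are locally constant and $\Phi$ is continuous. The chain is now extracted in the manner of Koch's arc theorem [18].

*Finite chains.* Fix $\epsilon>0$. Let $B_0=A$, and let $B_{j+1}$ minimize $\nu$ on the compact set
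$$\{C\in K_0: C\subseteq B_j,\ d(B_j,C)\le\epsilon\}.$$
Suppose that $d(A,B_j)<\rho/2$ for all $j$. Then an accumulation point $B$ of the sequence lies in $K_0\cap O$ and is contained in every $B_j$. By $(*)$ there is a $C\subsetneq B$ in $K_0$ with $d(B,C)<\epsilon/2$. Take $j$ with $d(B_j,B)<\epsilon/2$. Then $C$ was a candidate for $B_{j+1}$, although $\nu(C)<\nu(B)\le\nu(B_{j+1})$. This is a contradiction. So $K_0$ contains a finite chain with steps of length at most $\epsilon$ and diameter at least $\rho/2$.

*Passing to the limit.* Let $\epsilon$ tend to $0$. A subsequence of these finite chains converges, in the Hausdorff metric on the compact subsets of $K_0$, to a compact set $L$. It is connected because the steps tend to $0$, and its diameter is at least $\rho/2$. It is linearly ordered because inclusion is closed. Hence $\nu$ is an order-preserving homeomorphism from $L$ onto a nondegenerate interval. So $L=\{C_t:0\le t\le1\}$, where $t\mapsto C_t$ is strictly increasing and $d$-continuous.

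Let $t>0$ and $x\in C_t$. By (1) there is an $i$ with $x\in W_i-W_{i+1}$ and $x\notin F_i(C_t)$. Then $x\notin F_i(C_s)$ for all $s$ close to $t$, and so $x\in C_s$ for some $s<t$. This proves (c). ∎

**Theorem 5.4.** *For a semialgebraic tame class $S$, the number $\operatorname{adv}_n(S)$ is finite iff $U_n(S)$ contains no continuous chain. There is an algorithm which computes $\operatorname{adv}_n(S)\in\mathbb N\cup\{\infty\}$ from $n$ and a formula for $S$. In the finite case it also produces an optimal hint function and a machine which uses it.*

**Proof.** The first statement combines Proposition 3.5(a) and Theorem 5.3. The algorithm runs two searches in parallel. One computes the derivatives of $U_n(S)$ until an empty one appears. The other goes through all formulas and tests whether some choice of real parameters makes the formula define a nonempty $O\subseteq U_n(S)$ with $O'=O$. Each test is decidable by Proposition 3.4. By Theorem 5.3 exactly one of the searches terminates. If it is the first, Proposition 3.5(a) supplies the hint function and the machine. ∎

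## 6 Solid Figures and Rational Polyhedra

For figures without lower-dimensional parts there is an explicit hint, which works without any bound on their complexity.

**Definition 6.1.** A *solid* is a nonempty semialgebraic subset of $\mathbb R^k$ which is the closure of its interior. Its *degree* $\deg A$ is the least degree of a nonzero polynomial vanishing on the boundary $\partial A$. A *rational polyhedron* is a nonempty finite union of $k$-dimensional convex polytopes with rational vertices.

Finite unions of solids are solids. The boundary of a rational polyhedron is a finite union of rational $(k-1)$-dimensional polytopes. Its degree is the number of distinct hyperplanes which they span.

**Proposition 6.2.** *For the class of all 0-definable solids in $\mathbb R^k$, the number $\deg A_I$ suffices. It also suffices for the class of all rational polyhedra with data from $\mathbb Q^k$.*

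**Proof.** Let $A$ be a solid. Every ball around a boundary point contains interior and exterior points, and a semialgebraic set of dimension at most $k-2$ does not disconnect a ball. So $\partial A$ has dimension $k-1$ near each of its points.

Let $f,g$ be nonzero polynomials of degree $\deg A$ which vanish on $\partial A$, and let $u$ be their greatest common divisor. The common zeros of $f/u$ and $g/u$ form a set of dimension at most $k-2$. Hence $u$ vanishes on a dense part of $\partial A$, and so on all of it. By minimality of the degree, $f$ and $g$ are proportional. Write $f_A$ for this polynomial.

Let $D$ consist of

- finitely many points of $\partial A$ such that every polynomial of degree at most $\deg A$ which vanishes on them vanishes on $\partial A$;
- one point from each connected component of $\{x:f_A(x)\ne0\}$ which is contained in $A$.

Let $B$ be a solid with $D\subseteq B\subseteq A$ and $\deg B=\deg A$. The points of the first kind lie in $\partial B$. So $f_B$ vanishes on $\partial A$ and is proportional to $f_A$. Every component of $\{x:f_A(x)\neq0\}$ therefore misses both $\partial A$ and $\partial B$. The components contained in $A$ meet $B$ and are thus contained in $B$. Their union is dense in $A$, so $B=A$.

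The degree and an algebraic set $D$ can be computed by the standard algorithms for semialgebraic sets [4]. For a rational polyhedron the rational points are dense in $\partial A$, so $D$ can be chosen rational. Now Property 2.3 applies. ∎

For polygons with holes, the number of clusters together with the number of sides is insufficient [6, Example 8.7]. By Proposition 6.2, the number of sides alone becomes sufficient if collinear sides are counted once.

**Proposition 6.3.** *Let $S$ be a semialgebraic tame class of solids of dimension $m\geq0$. Admit as clusters only the rational polyhedra in $S$, and as data only rational points. Then a hint with $mn+1$ values suffices for the tasks with $|I|\le n$.*

**Proof.** On $X_0=U_n(S)$ the degree is a 0-definable function with finitely many values. Let $X_{j+1}$ consist of the members of $X_j$ at which the degree, restricted to $X_j$, is not locally constant with respect to $\delta$. Each such member lies in $\overline N-N$ for one of the level sets $N\subseteq X_j$ of the degree. By Property 4.2 the dimension drops at each step, so $X_{mn+1}=\emptyset$.

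Let $\alpha(I)$ be the $j$ with $A_I\in X_j-X_{j+1}$. Add to the set $D$ from the previous proof a finite set of rational points of $A_I$ which is sufficiently $\delta$-close to $A_I$. All members of $X_j$ between the resulting set and $A_I$ have the degree of $A_I$. So this set is a rational telltale for $A_I$ in $X_j$. One can be found by search, and Property 2.3 applies. ∎

## 7 Clustering without Additional Information

By Proposition 3.5, one can decide for each fixed $n$ whether tasks with at most $n$ clusters need a hint. Without a bound on $n$ this fails, because a row of disjoint clusters can carry out a computation. The coding of configurations by digit expansions is in the tradition of [19].

**Theorem 7.1.** *It is undecidable whether a given two-dimensional semialgebraic tame class of convex polytopes in the plane is clusterable. The same holds when vertices and data are restricted to be rational.*

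**Proof.** Consider machines with finitely many states and a queue of initial length at least $2$. In a nonhalting state $q$, such a machine removes the first letter $c$ of the queue. Depending on $(q,c)$, it then enters a state $q'$ and appends exactly two letters $e_1e_2$.

The halting problem for these machines is undecidable. Indeed, queue machines which append at most two letters per step simulate Turing machines. Short words can be padded with a dummy letter which, when read, leaves the state unchanged and is replaced by two dummies.

*The map.* Identify states and letters with digits from $\{1,\ldots,b-2\}$ in a base $b\ge4$. Code the configuration with state $q$ and queue $c_1\ldots c_l$ by
$$(x,w)=\big(b^{-l},\ (1.qc_1\ldots c_l)_b\big).$$
Let $R=(0,1/b)\times(1,2)$. For each instruction $(q,c)\mapsto(q',e_1e_2)$, define $f$ on the open rectangle given by $0<x<1/b$ and $0<w-(1.qc)_b<b^{-2}$ as
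$$f(x,w)=\big(x/b,\ \ (1.q')_b+b\,(w-(1.qc)_b)+x\,(0.e_1e_2)_b\big).$$
These rectangles are disjoint. Let $\Omega$ be their union. The map $f:\Omega\to R$ is continuous and sends the code of each nonhalting configuration to that of its successor. Codes of halting configurations lie outside the closure of $\Omega$. Let $p_0,p_1,\ldots$ be the codes of the run, where $p_0=(x_0,w_0)$ is nonhalting.

*The class.* For $p=(x,w)\in R$ let $s(p)$ be the segment from $(x,0)$ to $(xw,1)$. For $p\in\Omega$ the segment $s(f(p))$ lies strictly to the left of $s(p)$. Let $T_p$ be the closed trapezoid between them. Let $E=\{0\}\times[0,1]$, and let $Q$ be the closed trapezoid between $E$ and $s(p_0)$. Put
$$S=\{E,Q\}\cup\{T_p:p\in\Omega\}.$$
It remains to show that $S$ is clusterable iff the machine halts.

*Case 1: the machine does not halt.* Let $D\subseteq Q$ be finite. Choose $N\ge1$ such that all points of $D-E$ have first coordinate above $2x_0b^{-N}$. Let $r_0=p_0$, which lies in the domain of $f^N$. For $j<N-1$ let $r_{j+1}=f(r_j)-(\eta_j,0)$, where the rational $\eta_j>0$ is so small that

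- $r_{j+1}$ lies in the domain of $f^{N-j-1}$, which is open and contains $f(r_j)$;
- no point of $D$ lies strictly between $s(r_{j+1})$ and $s(f(r_j))$.

The clusters $E,T_{r_0},\ldots,T_{r_{N-1}}$ are pairwise disjoint. They cover $D$, since the points of $s(f(r_{N-1}))$ have first coordinate below $2x_0b^{-N}$. Their union is a proper subset of $Q$. So $Q$ has no telltale among the tasks, and $S$ is not clusterable.

*Case 2: the machine halts at $p_N$.* It is enough to compute for each cluster a telltale among all tasks. As the clusters are closed and connected, the union of these sets is then a telltale for any task.

The set $E$ contains no other cluster, so any of its points will do. For $T_p$ take the two right vertices. A task inside $T_p$ consists of trapezoids $T_r$, ordered from right to left. If it covers these two vertices, then its rightmost trapezoid has the right side $s(p)$ and so equals $T_p$.

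For $Q$, let $D_\epsilon$ consist of its vertices and of finite $\epsilon$-dense sets of rational points on its bottom and top sides. Suppose that no $D_\epsilon$ is a telltale. Then each $D_\epsilon$ is covered by a task whose union is a proper subset of $Q$. Apart from possibly $E$, this task consists of trapezoids $T_{r_0},T_{r_1},\ldots$, listed from right to left, and $r_0=p_0$. All gaps on the bottom and top sides have length at most $2\epsilon$.

By induction on $j\le N$, the point $r_j$ exists for small $\epsilon$ and tends to $p_j$ as $\epsilon\to0$. Indeed, if this holds for $j<N$, then $f(r_j)\to p_{j+1}$. The segment $s(p_{j+1})$ has positive distance from $E$, so for small $\epsilon$ there is a next trapezoid. The ends of $s(r_{j+1})$ are within $2\epsilon$ of those of $s(f(r_j))$, so $r_{j+1}\to p_{j+1}$.

But $r_N\in\Omega$, while $p_N$ is outside the closure of $\Omega$. This contradiction shows that some $D_\epsilon$ is a telltale. This single finite set can be built into the clusterer, so $S$ is clusterable by Property 2.3.

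The map $f$ has rational coefficients and all choices above were rational. So the proof also applies over $\mathbb Q$. ∎

## 8 Conclusion

In a definable family of closed figures, Gold's obstacle occurs only in degenerate positions, and each further level of it uses up one parameter. So the additional information needed for clustering has a number of bits which is logarithmic in the number of parameters of the task. For semialgebraic families and a bounded number of clusters, the exact amount is computable, and only continuous chains make it infinite. Undecidability enters when the number of clusters is neither bounded nor given.

The characterization by continuous chains was proved only in the semialgebraic case, since Proposition 5.2 uses polynomials. Whether it holds in every o-minimal expansion of the real field is left open.
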